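# Gradient Ascent Learns Extensive-Form Coarse Correlated Equilibrium: No Fixed Points Required, and the Exact Price of Doing without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning dynamics for extensive-form coarse correlated equilibrium (EFCCE) learn a mixture of deviations and play its fixed point. Farina, Celli, and Sandholm (2021) showed that this fixed point has a closed form, whereas its counterpart for extensive-form correlated equilibrium (EFCE) calls for stationary distributions. The closed form exists because coarse trigger deviations are triangular. This suggests a further question: *can a player drop the deviations and the fixed point altogether, and reach EFCCE by mirror descent on their own strategy?*

We answer this question for every game tree. If the player moves at most $D$ times, projected gradient ascent on the sequence form, with one step size per depth, has coarse trigger regret $O(T^{D/(D+1)})$. No mirror descent learner does better, even with a regularizer designed for the tree and the horizon. For EFCE the same rate is optimal if every information set has two actions. One information set with three actions forces linear regret for every regularizer.

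Finally, we determine the optimal regret of preconditioned gradient ascent on any polytope, against any finite family of affine deviations that covers external regret. It is either $\Theta(T)$ or $\Theta(T^{L/(L+1)})$, where $L$ is the nilpotency index of the radical of the algebra generated by the deviations.

## 1 Introduction

A correlated equilibrium is a distribution of private recommendations that no player gains by disobeying (Aumann 1974). In an extensive-form game, the concept depends on when a player may opt out. If this must happen before play begins, one obtains the *normal-form coarse correlated equilibrium* (NFCCE). If it may happen at any information set, before the recommendation there is seen, one obtains the EFCCE (Farina, Bianchi, and Sandholm 2020). If it may happen after the recommendation is seen, one obtains the EFCE (von Stengel and Forges 2008).

All three can be learned by decentralized dynamics. For NFCCE, each player can simply take gradient steps. For EFCCE, Farina, Celli, and Sandholm (2021) keep one regret minimizer per information set and one more to mix them, and play a fixed point of the resulting deviation. They show that this fixed point can be written down in one top-down pass, and conclude that EFCCE is closer to NFCCE than to EFCE as a learning problem.

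The top-down pass works because the new value that a coarse trigger deviation gives to a sequence depends only on that sequence and on shallower ones. We ask whether this structure gives more: *can EFCCE be learned by the same algorithms as NFCCE, with no model of the deviations at all?*

There is a good reason to expect a negative answer. With a given regularizer and a scalar step size, mirror descent controls a linear deviation only if the deviation is self-adjoint in the geometry of the regularizer (Ahunbay 2024; Soleymani, Farina, and Jaillet 2026). As soon as a player can move twice, some difference of two coarse trigger deviations is nonzero and nilpotent. Such a map is self-adjoint in no geometry.

The answer is nevertheless positive. When shallow sequences move much more slowly than deep ones, all coarse trigger deviations are *nearly* self-adjoint at once. We determine exactly how far this can be pushed. The table gives the optimal regret of mirror descent over all regularizers, on any fixed tree of depth $D$.

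| Equilibrium | Tree | Optimal regret |
|---|---|---|
| NFCCE | any | $\Theta(\sqrt T)$ (classical) |
| EFCCE | any | $\Theta(T^{D/(D+1)})$ |
| EFCE | two actions at every information set | $\Theta(T^{D/(D+1)})$ |
| EFCE | any other | $\Theta(T)$ |

So mirror descent separates EFCCE from EFCE unconditionally. On the other hand, when $D\ge2$, no regularizer matches the $O(\sqrt T)$ regret of Farina, Celli, and Sandholm. Section 5 identifies the algebraic invariant behind the exponent.

**Related work.** The dynamics of Farina, Celli, and Sandholm (2021), and those of Farina et al. (2022) for EFCE, follow the template of Gordon, Greenwald, and Marks (2008). Within that template, self-play regret has been reduced to $O(T^{1/4})$ (Anagnostides et al. 2022) and then $O(\log T)$ (Anagnostides, Farina, and Sandholm 2023). The algorithms of Morrill et al. (2021b) and Bai et al. (2022) also keep statistics indexed by deviations and compute fixed points. Morrill et al. (2021a) show that counterfactual regret minimization (CFR) need not converge to EFCCE. Our aim is to determine what is possible without this machinery, and we do not improve on the rates obtained with it.

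The closest work studies which deviations first-order methods control. Ahunbay (2024) treats gradient fields. Ahunbay and Bichler (2025) treat symmetric linear maps, including under fixed reweightings of the actions, and Cai et al. (2025) treat proximal maps. Soleymani, Farina, and Jaillet (2026) prove a dichotomy for a given regularizer: exact deviations have sublinear regret, and nonzero circulation yields linear regret. We borrow from these papers the use of potentials in upper bounds and of closed loops in lower bounds. Our upper bounds concern families that no regularizer makes exact, and our lower bounds are uniform over all regularizers. The exponents strictly between $1/2$ and $1$ arise from this optimization over the geometry.

Separation of time scales is classical in stochastic approximation (Borkar 1997). It also underlies the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024), which mix several learners. Mean-based learners such as follow-the-regularized-leader are known to be exploitable with three actions (Deng, Schneider, and Sivan 2019), but projected gradient ascent is not mean-based.

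## 2 Preliminaries

### 2.1 Extensive-Form Games and Trigger Deviations

Fix a player with perfect recall. The set $\Sigma$ of sequences consists of the empty sequence $\varnothing$ and the pairs $Ia$, where $a$ is an action at information set $I$. The parent sequence of $I$ is $\sigma(I)$. The sequence-form polytope is
$$\mathcal Q=\Big\{q\in\mathbb R_{\ge0}^{\Sigma}:\ q[\varnothing]=1,\ \ \textstyle\sum_a q[Ia]=q[\sigma(I)]\ \text{ for all } I\Big\}.$$
We write $\Sigma_I$ for the sequences at or below $I$. We write $\Pi_I$ for the deterministic continuation strategies from $I$, viewed as $0/1$ vectors that vanish outside $\Sigma_I$.

We assume that forced moves have been deleted, so every information set has at least two actions. The *depth* $d(I)=d(Ia)$ counts the player's information sets on the path to $I$, including $I$. We set $d(\varnothing)=0$ and $D=\max_I d(I)\ge1$.

We describe a deviation $\phi$ by its *displacement* $v_\phi(q)=\phi(q)-q$.

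**Definition 1.** Let $\hat\pi\in\Pi_I$. The *coarse trigger deviation* $I\to\hat\pi$ and the *trigger deviation* $Ia\to\hat\pi$ have displacements
$$v_{I\to\hat\pi}(q)=q[\sigma(I)]\,\hat\pi-q|_{\Sigma_I},\qquad v_{Ia\to\hat\pi}(q)=q[Ia]\,\hat\pi-q|_{\{\tau\succeq Ia\}}.$$
Here $q|_S$ is $q$ with the entries outside $S$ set to zero.

Both kinds of deviation map $\mathcal Q$ into itself, and $v_{I\to\hat\pi}=\sum_a v_{Ia\to\hat\pi}$ on $\mathcal Q$. A distribution over profiles of deterministic strategies is an $\epsilon$-EFCCE if no player gains more than $\epsilon$ in expectation from a coarse trigger deviation. It is an $\epsilon$-EFCE if the same holds for trigger deviations.

### 2.2 Phi-Regret and Mirror Descent

Let $\mathcal X$ be a polytope of positive dimension, and let $V=\operatorname{span}(\mathcal X-\mathcal X)$. Interiors and gradients are taken relative to the affine hull. A linear utility $\ell$ is *admissible* if $\langle\ell,x-y\rangle\le1$ for all $x,y\in\mathcal X$. For a finite set $\Phi$ of affine maps $\mathcal X\to\mathcal X$, the *worst-case $\Phi$-regret* of a deterministic learner is
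$$\sup_{\ell^1,\dots,\ell^T\text{ admissible}}\ \max_{\phi\in\Phi}\ \sum_{t=1}^T\langle\ell^t,v_\phi(x^t)\rangle .$$
We say that $\Phi$ *covers external regret* if, for each vertex $y$, the map $x\mapsto y-x$ is a nonnegative combination of the $v_\phi$. Both families in Definition 1 do so, as one sees by summing over root information sets.

**Definition 2.** A *regularizer* is a lower semicontinuous convex function $h:\mathcal X\to\mathbb R\cup\{+\infty\}$ that is finite and $C^2$, with positive definite Hessian, in the interior of $\mathcal X$. A *mirror descent learner* keeps a point $x^t$ and a subgradient $\theta^t$ of $h$ at $x^t$. It moves to
$$x^{t+1}\in\arg\max_{x\in\mathcal X}\{\langle\theta^t+\ell^t,x\rangle-h(x)\},$$
and takes a subgradient $\theta^{t+1}$ at $x^{t+1}$ such that $\theta^t+\ell^t-\theta^{t+1}$ lies in the normal cone of $\mathcal X$ at $x^{t+1}$. The initial state is arbitrary. Any remaining choice is a fixed function of $(x^t,\theta^t,\ell^t)$.

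This formulation follows Juditsky, Kwon, and Moulines (2023). It includes online mirror descent ($\theta^t=\nabla h(x^t)$) and follow-the-regularized-leader ($\theta^{t+1}=\theta^t+\ell^t$). Euclidean, entropic, and logarithmic regularizers with arbitrary positive weights are all allowed. The step size is absorbed into $h$, which may depend on $T$ in any way. By *preconditioned gradient ascent* we mean online mirror descent with a quadratic $h$.

## 3 A No-Coarse-Trigger-Regret Algorithm without Fixed Points

This section gives two learners that store only their current strategy and the round number. All proofs are in Appendix A.

### 3.1 Layered Gradient Ascent

In round $t$, sequences of depth $k$ receive the step size
$$\eta_k^t=\gamma_t^{\,D+1-k},\qquad\text{where }\gamma_t=t^{-1/(D+1)}.$$

**Algorithm 1 (Layered gradient ascent).** Start from any $q^1\in\mathcal Q$. In round $t$, play $q^t$, observe $\ell^t$, and set
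$$q^{t+1}=\arg\max_{q\in\mathcal Q}\Big\{\langle\ell^t,q\rangle-\sum_{\tau\ne\varnothing}\frac{(q[\tau]-q^t[\tau])^2}{2\eta^t_{d(\tau)}}\Big\}.$$

If $q[\sigma(I)]$ were frozen, the displacement $v_{I\to\hat\pi}$ would be the gradient of a quadratic function of the coordinates in $\Sigma_I$, and the regret would telescope. The step sizes are meant to keep $q[\sigma(I)]$ almost frozen on the time scale of those coordinates. However, the constraints of $\mathcal Q$ tie the depths together, so one must check that fast coordinates cannot drag slow ones along.

**Lemma 1.** *For admissible utilities, Algorithm 1 satisfies $|q^{t+1}[\tau]-q^t[\tau]|\le\eta^t_{d(\tau)}$ for all $t$ and all $\tau\neq\varnothing$.*

**Theorem 1.** *At every time $T$, the worst-case coarse trigger regret of Algorithm 1 is at most $5|\Sigma|\,T^{D/(D+1)}$. If every information set has two actions, the same bound holds for trigger regret.*

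*Both bounds also hold at time $T$ if $\gamma_t$ is replaced by $\gamma_T$ in every round. In that case the algorithm is preconditioned gradient ascent.*

**Corollary 1.** *Suppose that payoffs lie in $[0,1]$ and that every player $i$ runs Algorithm 1. The average of the first $T$ product distributions of play is an $\epsilon$-EFCCE with*
$$\epsilon=\max_i\,5|\Sigma^{(i)}|\,T^{-1/(D^{(i)}+1)}.$$
*If the players sample deterministic strategies from their iterates, the empirical frequency of play converges almost surely to the set of EFCCEs. If all information sets have two actions, both statements hold for EFCE.*

### 3.2 A Variant Based on CFR

The same step sizes make CFR (Zinkevich et al. 2007) converge to EFCCE, with projections onto simplices only. Keep a distribution $b_J^t$ at each information set $J$. Compute the counterfactual values bottom-up as
$$c_J^t[a]=\ell^t[Ja]+\sum_{J':\,\sigma(J')=Ja}\langle b^t_{J'},c^t_{J'}\rangle,$$
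and let $b_J^{t+1}$ be the Euclidean projection of $b_J^t+\eta^t_{d(J)}c_J^t$ onto the simplex.

**Proposition 1.** *If each information set has at most $K$ actions, this learner has worst-case coarse trigger regret at most $4DK|\Sigma|\,T^{D/(D+1)}$.*

## 4 Lower Bounds for Every Regularizer

One might hope that a regularizer better adapted to the tree would remove the dependence of the exponent on $D$. This is not possible on any tree.

**Theorem 2.** *For every tree of depth $D$ there are $\kappa>0$ and $T_0$ with the following property. For all $T\ge T_0$, every mirror descent learner on $\mathcal Q$ has worst-case coarse trigger regret, and worst-case trigger regret, at least $\kappa\,T^{D/(D+1)}$.*

The proof shows that a learner with regret $\epsilon T$ must have $D$ separate time scales.

1. Low external regret requires that the first decision can be changed within $O(\epsilon T)$ rounds.
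2. If a decision can be changed within $m$ rounds, then the next decision along the path can be changed within $O(\epsilon m)$ rounds. Otherwise an adversary profits by driving the two decisions around a loop.
3. Changing the last decision must take $\Omega(1/\epsilon)$ rounds, or oscillating utilities create external regret.

Together these give $\epsilon^DT=\Omega(1/\epsilon)$. The main difficulty is the second step, because the Hessian of $h$ may vary arbitrarily from point to point. We draw the loops in the coordinates $x+\nabla h(x)/M$ of Minty (1962), in which both $x$ and $\nabla h(x)/M$ are $1$-Lipschitz for every $h$.

With three actions at an information set, trigger deviations require each of two directions to be much faster than the other.

**Theorem 3.** *If some information set has at least three actions, there are $\kappa>0$ and $T_0$ such that, for all $T\ge T_0$, every mirror descent learner on $\mathcal Q$ has worst-case trigger regret at least $\kappa T$.*

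## 5 General Linear Deviations

We now explain where the exponent comes from. Let $A_\phi:V\to V$ be the linear part of $v_\phi$, and let $\mathcal A$ be the real algebra generated by the $A_\phi$ and the identity. Its *radical* $\mathcal N$ is its largest nilpotent two-sided ideal. Let $L\ge1$ be the least integer with $\mathcal N^L=0$. The subspaces $V_k=\mathcal N^kV$ form an invariant chain
$$V=V_0\supset V_1\supset\dots\supset V_L=0.$$

**Definition 3.** The family $\Phi$ is *layerwise symmetric* if each quotient $V_{k-1}/V_k$ has an inner product for which all the maps induced by the $A_\phi$ are self-adjoint.

**Theorem 4.** *Let $\Phi$ be a finite set of affine self-maps of a polytope that covers external regret. The infimum, over all instances of preconditioned gradient ascent, of the worst-case $\Phi$-regret at horizon $T$ is*
$$\Theta\big(T^{L/(L+1)}\big)\ \text{ if $\Phi$ is layerwise symmetric},\qquad\Theta(T)\ \text{ otherwise}.$$

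The layerwise symmetric families with $L=1$ are, after a change of coordinates, the symmetric linear deviations of Ahunbay and Bichler (2025) and Cai et al. (2025). Comparing with Theorems 1 and 2 shows that coarse trigger deviations are layerwise symmetric with $L=D$. Thus the possible exponents are exactly $\frac12,\frac23,\frac34,\dots$ and $1$, and EFCCE realizes every one of them below $1$.

## 6 Conclusions and Future Research

The triangular structure that gives coarse trigger deviations a closed-form fixed point also lets gradient ascent control them with no fixed point. The price is the exponent $D/(D+1)$, which no regularizer improves. For EFCE, mirror descent has sublinear regret exactly when all decisions are binary.

Our lower bounds concern arbitrary opponents and regularizers that stay fixed during a run, and their constants depend on the tree. They leave open faster convergence in self-play, for example through optimism. We also do not know whether the lower bounds of Theorem 4 extend to all regularizers, as they do for trigger and coarse trigger deviations.

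## A Proofs

### A.1 Proofs for Section 3

We begin with a conformal decomposition in the sense of Rockafellar (1969). For the polytope $\mathcal Q$, every $\Delta\in V$ satisfies $\Delta[\varnothing]=0$ and $\sum_a\Delta[Ia]=\Delta[\sigma(I)]$.

**Lemma 2.** *Let $\Delta\in V$ and $\Delta[\tau]\ne0$. There is a difference $g$ of two deterministic strategies such that $g[\tau]\ne0$ and every nonzero entry of $g$ has the same strict sign as the corresponding entry of $\Delta$. Moreover, $\langle\ell,\Delta\rangle\le\frac12\|\Delta\|_1$ for every admissible $\ell$.*

*Proof.* By symmetry, assume $\Delta[\tau]>0$. Walk from $\tau$ toward the root as long as $\Delta$ stays positive. The walk ends at a sequence $Ia$ with $\Delta[Ia]>0\ge\Delta[\sigma(I)]$, so $\Delta[Ia']<0$ for some action $a'$.

A positive sequence has a positive action at each information set immediately below it, and likewise for negative sequences. Hence some $\hat\pi\in\Pi_I$ contains $\tau$ and uses only positive sequences, and some $\hat\pi'\in\Pi_I$ uses only negative ones. Complete both in the same way to strategies that reach $I$. Their difference is $g=\hat\pi-\hat\pi'$.

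Now subtract from $\Delta$ the largest multiple of $g$ that reverses no sign, and repeat. This gives $\Delta=\sum_j\lambda_jg_j$ with $\lambda_j>0$ and
$$\|\Delta\|_1=\sum_j\lambda_j\|g_j\|_1\ge2\sum_j\lambda_j.$$
Since $\langle\ell,g_j\rangle\le1$, the last claim follows. ∎

*Proof of Lemma 1.* Let $\Delta=q^{t+1}-q^t$, suppose $\Delta[\tau]\ne0$, and take $g$ from Lemma 2. Wherever $g$ is positive, so is $q^{t+1}$. Thus $q^{t+1}-sg\in\mathcal Q$ for small $s>0$, and optimality of $q^{t+1}$ gives
$$\sum_{\tau'\neq\varnothing}\frac{\Delta[\tau']\,g[\tau']}{\eta^t_{d(\tau')}}\le\langle\ell^t,g\rangle\le1 .$$
All terms on the left are nonnegative, and the term for $\tau$ is $|\Delta[\tau]|/\eta^t_{d(\tau)}$. ∎

We will use the bound $\sum_{t\le T}\gamma_t\le2T^{D/(D+1)}$. We will also use the following consequence of summation by parts. If the numbers $F^t$ lie in an interval of length one, then
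$$\sum_{t\le T}\frac{F^{t+1}-F^t}{\eta_k^t}\le\frac1{\eta_k^T}\le T^{D/(D+1)}.\tag{1}$$

*Proof of Theorem 1.* We claim that each displacement $v$ in question satisfies, for all $q\in\mathcal Q$ and $\tau\ne\varnothing$,
$$v(q)[\tau]=\lambda_\tau\,q[\alpha_\tau]-\mu_\tau\,q[\tau],\qquad\text{with }\lambda_\tau,\mu_\tau\in\{0,1\}\text{ and }d(\alpha_\tau)<d(\tau).\tag{2}$$
Outside $\Sigma_I$, take both coefficients to be zero. For a coarse trigger at $I$, take $\alpha_\tau=\sigma(I)$ on $\Sigma_I$. For a trigger $Ia$, where $I$ has the two actions $a,a'$, take $\alpha_\tau=Ia$ on the sequences of $\Sigma_I$ deeper than $I$. The two remaining entries are
$$v(q)[Ia]=-(1-\hat\pi[Ia])\,q[Ia],\qquad v(q)[Ia']=\hat\pi[Ia']\,\big(q[\sigma(I)]-q[Ia']\big),$$
which also have the form (2).

Let $\Delta=q^{t+1}-q^t$. By Lemma 1, each entry of $v(q^t)-v(q^{t+1})$ has absolute value at most $2\gamma_t$. Apply Lemma 2, and then optimality of $q^{t+1}$ in the feasible direction $v(q^{t+1})$:
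$$\langle\ell^t,v(q^t)\rangle\le|\Sigma|\gamma_t+\langle\ell^t,v(q^{t+1})\rangle\le|\Sigma|\gamma_t+\sum_{\tau\ne\varnothing}\frac{\Delta[\tau]\,v(q^{t+1})[\tau]}{\eta^t_{d(\tau)}}.$$
Define $F_\tau(q)=\lambda_\tau q[\alpha_\tau]q[\tau]-\frac12\mu_\tau q[\tau]^2$. Its values lie in an interval of length one. Expanding, and using Lemma 1 for $\alpha_\tau$, we get
$$\begin{aligned}\Delta[\tau]\,v(q^{t+1})[\tau]&=F_\tau(q^{t+1})-F_\tau(q^t)-\lambda_\tau q^t[\tau]\Delta[\alpha_\tau]-\tfrac12\mu_\tau\Delta[\tau]^2\\&\le F_\tau(q^{t+1})-F_\tau(q^t)+\gamma_t\,\eta^t_{d(\tau)}.\end{aligned}$$
By (1), the regret is at most
$$|\Sigma|\Big(T^{D/(D+1)}+2\sum_{t\le T}\gamma_t\Big)\le5|\Sigma|\,T^{D/(D+1)}.$$
Every step remains valid when all $\gamma_t$ equal $\gamma_T$. ∎

*Proof of Corollary 1.* By linearity, the gain of a deviation under the averaged product distribution equals its regret divided by $T$. This proves the first claim.

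With sampling, apply Theorem 1 to the utilities induced by the opponents' sampled strategies. For each of the finitely many deviations, the realized regret differs from the regret of the iterates by a martingale with bounded increments. This martingale is $o(T)$ almost surely, by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, as in Farina, Celli, and Sandholm (2021). ∎

*Proof of Proposition 1.* Fix $I\to\hat\pi$, and let $s_t=q^t[\sigma(I)]$. Telescoping the definition of the counterfactual values gives
$$\langle\ell^t,v_{I\to\hat\pi}(q^t)\rangle=\sum_{Ja\in\Sigma_I}\hat\pi[Ja]\;s_t\,\langle c_J^t,e_a-b_J^t\rangle .$$
Two entries of $c_J^t$ differ by at most $1$, because their difference is the difference in utility between two strategies. Shifting $c^t_J$ by a constant affects neither the projection nor the display, so we may assume $\|c_J^t\|_2\le\sqrt K$. Hence $b^t_J$ moves by at most $\sqrt K\eta^t_{d(J)}$ in round $t$.

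Fix $Ja\in\Sigma_I$ and write $\eta^t=\eta^t_{d(J)}$. The number $s_t$ is a product of at most $D$ probabilities of depth less than $d(J)$, so $|s_{t+1}-s_t|\le D\sqrt K\gamma_t\eta^t$. Let $E_t=\frac12\|e_a-b_J^t\|_2^2\in[0,1]$. Nonexpansiveness of the projection gives $\langle c_J^t,e_a-b_J^t\rangle\le(E_t-E_{t+1})/\eta^t+K\eta^t/2$. Therefore
$$s_t\langle c_J^t,e_a-b_J^t\rangle\le\frac{s_tE_t-s_{t+1}E_{t+1}}{\eta^t}+\Big(D\sqrt K+\frac K2\Big)\gamma_t .$$
By (1), the sum over $t$ is at most $(1+2D\sqrt K+K)\,T^{D/(D+1)}\le4DK\,T^{D/(D+1)}$. Summing over $Ja$ completes the proof. ∎

### A.2 Proofs for Section 4

**Conventions.** Lemmas 3–5 apply to any polytope $\mathcal X$ and any $\Phi$ that covers external regret. Fix an inner product on $V$, scaled so that $\mathcal X$ has diameter at most $1$, and identify utilities with vectors in $V$. Place the origin in the interior of $\mathcal X$. Choose $\rho>0$ so that the closed ball of radius $4\rho$ lies in the interior. Choose $c_0>0$ so that every $\ell$ with $|\ell|\le c_0$ is admissible. Let $\mathcal L$ be the linear span of the linear parts $A_\phi$ of the displacements.

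Fix a mirror descent learner whose worst-case $\Phi$-regret at horizon $T$ is at most $R=\epsilon T$, where $R\ge1$. By padding with zero utilities, the same bound holds for shorter sequences. Regret against any constant comparator is $O(R)$.

*Implied constants never depend on the learner, on $T$, or on $\epsilon$.* The constants in the conclusion of a lemma may depend on those in its hypotheses, and we chain the lemmas only a bounded number of times. We take $\epsilon$ below a sufficiently small constant. In particular, each sequence of $O(R)$ rounds that we construct has length at most $T/2$.

Call $x$ *reachable* if $|x|\le3\rho$ and some $O(R)$ admissible utilities bring the learner from its initial state to $x$. For interior $x$, write
$$B(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
The *dual length* of a curve is the length of its image under $\nabla h$. We use three basic facts.

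**(F1)** From any state $(x,\theta)$, the utility $\nabla h(y)-\theta$ moves the learner to $(y,\nabla h(y))$, for every interior $y$. This is immediate from Definition 2.

**(F2)** Suppose that $N=O(R)$ admissible utilities lead from a reachable point back to itself. Then the regret accumulated on this cycle, against any $\phi\in\Phi$ or any constant comparator, is at most $O(\epsilon N)$.

Indeed, reaching the point contributes regret at least $-O(R)$, and the cycle can then be repeated $\lfloor T/(2N)\rfloor\ge T/(4N)$ times.

**(F3)** Suppose that utilities $\ell_1,\dots,\ell_m$ lead from $y$, with $|y|\le3\rho$, to the state $(x,\theta)$. Then
$$h(y)-h(x)-\langle\theta,y-x\rangle\le\sum_j|\ell_j|,\qquad|\theta-\nabla h(y)|\le(1+1/\rho)\sum_j|\ell_j|.$$

To see this, let $E(x,\theta)\ge0$ denote the left side of the first inequality. Consider one step from $(x,\theta)$ to $(x',\theta')$, with normal vector $\nu=\theta+\ell-\theta'$. The subgradient inequality at $x$ gives
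$$E(x',\theta')-E(x,\theta)\le\langle\ell-\nu,x'-y\rangle\le|\ell|-\rho|\nu|.$$
The last step holds because the ball of radius $\rho$ around $y$ lies in $\mathcal X$. Summing yields $E+\rho\sum_j|\nu_j|\le\sum_j|\ell_j|$, which implies both claims.

**Lemma 3 (Steering).**

*(a) For every unit vector $f$, there are a reachable $x$ with $|x|\le\rho$ and a point $y\in\mathcal X$ such that $\langle f,y-x\rangle\ge\rho/2$ and $B(y,x)=O(R)$.*

*(b) Let $\Gamma$ be a piecewise $C^1$ curve in the ball of radius $3\rho$ that starts at a reachable point and has dual length $\Lambda=O(R)$. Then its endpoint is reachable and lies within $O(\epsilon(\Lambda+1))$ of its starting point.*

*(c) If, in addition, $\Gamma$ is closed and has length $O(1)$, then for each fixed $A\in\mathcal L$,*
$$\Big|\oint_\Gamma\langle Ax,d\nabla h(x)\rangle\Big|=O(\epsilon\Lambda+1).$$

*Proof.* (a) Given a target $p$, play $\ell^t=c_0(p-x^t)$ until $|x^t-p|\le\rho/4$. Each such round adds at least $c_0\rho^2/16$ to the regret against $p$, so this takes $O(R)$ rounds. Do it first for $p=\rho f$, arriving at $y$, and then for $p=0$, arriving at $x$. By (F3), $B(y,x)=O(R)$.

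(b) Let $\bar c=c_0/(2+2/\rho)$. Cut $\Gamma$ into $O(\Lambda+1)$ arcs of dual length at most $\bar c$. By (F1), playing the increments of $\nabla h$ moves the learner through the cut points, so all of them are reachable.

It remains to show that consecutive cut points $x\ne x'$ satisfy $|x-x'|=O(\epsilon)$. Starting from $x$, play three utilities:

1. $\nabla h(x')-\nabla h(x)$, which leads to $x'$;
2. $\bar c\,(x-x')/|x-x'|$, which leads to some state $(x'',\theta'')$;
3. $\nabla h(x)-\theta''$, which is admissible by (F3) and leads back to $x$.

Against the comparator $x$, these rounds have regrets $0$, $\bar c\,|x-x'|$, and $\langle\nabla h(x)-\theta'',x-x''\rangle$. The last is nonnegative by monotonicity of subgradients. Now (F2) gives $|x-x'|=O(\epsilon)$.

(c) The regret against $\phi$ on one tour of the cut points is a Riemann sum for $\oint_\Gamma\langle v_\phi(x),d\nabla h(x)\rangle$. Its error is at most $\bar c\,\|A_\phi\|\operatorname{length}(\Gamma)=O(1)$. The constant part of $v_\phi$ integrates to zero. Apply (F2) to both orientations of $\Gamma$, and take linear combinations over $\phi$. ∎

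**Minty coordinates.** Given a reachable $x$ with $|x|\le2\rho$ and a scale $M>0$, define
$$P(z)=\arg\max_{u:\ x+u\in\mathcal X}\Big\{\langle z,u\rangle-\tfrac12|u|^2-\tfrac1MB(x+u,x)\Big\}.$$
This is a proximal map, so it is $1$-Lipschitz, and $P(0)=0$. For $|z|\le\rho$, the point $x+P(z)$ therefore lies in the ball of radius $3\rho$, and
$$\nabla h(x+P(z))=\nabla h(x)+M\,(z-P(z)).\tag{3}$$
By the implicit function theorem, $P$ is $C^1$ in $(z,M)$. Its Jacobian in $z$ is $(\mathrm{Id}+\nabla^2h/M)^{-1}$, which is symmetric with eigenvalues in $(0,1)$. Consequently, the map $z\mapsto x+P(z)$ sends a curve of length $l$ to a curve of length at most $l$ and dual length at most $Ml$.

Given orthonormal vectors $e_1,e_2$, write
$$P_i(z_1,z_2)=\langle e_i,P(z_1e_1+z_2e_2)\rangle,\qquad P_{ij}=\partial_jP_i.$$
Then $P_{12}=P_{21}$ and $0<P_{ii}<1$.

**Lemma 4.** *Let $0<s\le r\le\rho/2$.*

*(a) If $f$ is a unit vector, $y\in\mathcal X$ satisfies $\langle f,y-x\rangle\ge c>0$, and $M\ge2B(y,x)/(rc)$, then $\langle f,P(rf)\rangle\ge rc^2/8$.*

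*(b) If $e_2e_1^\top\in\mathcal L$ and $M=O(R)$, then on the rectangle $S=[0,r]\times[0,s]$,*
$$\oint_{\partial S}P_1\,d(z_2-P_2)=\iint_S\big(P_{11}(1-P_{22})+P_{12}^2\big)=O(\epsilon+1/M).\tag{4}$$

*Proof.* (a) The maximum defining $P(rf)$ is at most $r\langle f,P(rf)\rangle$. Test it with $u=\lambda(y-x)$, where $\lambda=rc/2\le1$. By convexity, $B(x+u,x)\le\lambda B(y,x)$. The maximum is therefore at least $\lambda rc-\lambda^2/2-\lambda rc/2=r^2c^2/8$.

(b) The identity is Green's formula. Apply Lemma 3(c) to the image of $\partial S$, with $A=e_2e_1^\top$. By (3), the integral in that lemma is $M$ times the left side of (4). The dual length is $O(M)$, so the bound follows. ∎

The next lemma passes from one time scale to the next.

**Lemma 5.** *Fix constants $c\in(0,1]$ and $r\in(0,\rho/2]$, and let $s=rc^2/32$. Fix orthonormal $e_1,e_2$ with $e_2e_1^\top\in\mathcal L$. Suppose that $x$ is reachable, $|x|\le2\rho$, and some $y\in\mathcal X$ satisfies*
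$$\langle e_1,y-x\rangle\ge c,\qquad B(y,x)=O(m),\qquad\text{where }1/\epsilon\le m\le R.$$
*Then there are a reachable $x'$ with $|x'-x|\le2r$ and a point $y'\in\mathcal X$ such that*
$$|y'-x'-se_2|^2=O(\epsilon),\qquad B(y',x')=O(\epsilon m).$$

*Proof.* Take $M=\Theta(m)$ large enough for Lemma 4(a), so that $P_1(r,0)\ge4s$. The integral (4) is then $O(\epsilon)$. Since $P$ is $1$-Lipschitz, we have $P_1(0,z_2)\le s$ and $P_1(r,z_2)\ge3s$ for all $z_2\in[0,s]$.

Because $P_{11}>0$, each level set $\{P_1=\xi\}$ with $\xi\in(s,3s)$ is a $C^1$ graph over $z_2\in[0,s]$ inside $S$. Along this graph, the derivative of $z_2-P_2$ with respect to $z_2$ is
$$1-P_{22}+P_{12}^2/P_{11}.$$
Let $Y(\xi)$ be the total increase of $z_2-P_2$ along the graph. Change variables by $d\xi=P_{11}\,dz_1$, and use that the integrand of (4) is nonnegative. This gives
$$\int_s^{3s}Y(\xi)\,d\xi\le\iint_S\big(P_{11}(1-P_{22})+P_{12}^2\big)=O(\epsilon).$$

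Choose $\xi$ with $Y(\xi)=O(\epsilon)$, and let $z$ and $z'$ be the bottom and top endpoints of its graph. Put
$$x'=x+P(z),\qquad y'=x+P(z'),\qquad u=y'-x'.$$
Then $\langle e_1,u\rangle=0$ and $Y(\xi)=\langle se_2-u,e_2\rangle$. By convexity and (3),
$$\frac{B(y',x')}M\le\frac{\langle\nabla h(y')-\nabla h(x'),u\rangle}M=\langle z'-z-u,u\rangle=\langle se_2-u,u\rangle=sY(\xi)-|se_2-u|^2.$$
Since $B\ge0$, both estimates follow. Finally, $|x'-x|\le|z|\le2r$, and $x'$ is reachable by Lemma 3(b) applied to the image of the segment from $0$ to $z$. ∎

*Proof of Theorem 2.* Take a path $I_1,a_1,\dots,I_D,a_D$ with $\sigma(I_{k+1})=I_ka_k$. Let $f_k$ be the unit vector that represents a positive multiple of the nonzero functional $\Delta\mapsto\Delta[I_ka_k]$ on $V$.

For $k<D$, choose $\hat\pi,\hat\pi'\in\Pi_{I_{k+1}}$ such that $\hat\pi$ starts with $a_{k+1}$ and $\hat\pi'$ does not. Let $w_k$ be the unit vector in the direction of $\hat\pi-\hat\pi'$. The displacements of $I_{k+1}\to\hat\pi$ and $I_{k+1}\to\hat\pi'$ differ by $q[I_ka_k](\hat\pi-\hat\pi')$. Therefore
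$$w_kf_k^\top\in\mathcal L,\qquad\langle f_k,w_k\rangle=0,\qquad\langle f_{k+1},w_k\rangle>0.$$
This holds for coarse triggers. It also holds for triggers, whose span contains that of the coarse triggers.

Suppose that the worst-case regret is at most $R=\epsilon T$, where $\epsilon=\kappa T^{-1/(D+1)}$. Put $m_k=\epsilon^kT$ and $r=\rho/(2D)$. For fixed $\kappa$ and large $T$, the number $\epsilon$ is small and $m_D\ge1$. Hence $1/\epsilon\le m_k\le R$ for all $k<D$.

We claim that for each $k\le D$ there are a reachable $x_k$ and a point $y_k\in\mathcal X$ with
$$|x_k|\le\rho+2r(k-1),\qquad\langle f_k,y_k-x_k\rangle\ge c_k,\qquad B(y_k,x_k)=O(m_k),$$
where $c_k>0$ depends only on the tree. For $k=1$, this is Lemma 3(a). For the step from $k$ to $k+1$, apply Lemma 5 with $(e_1,e_2)=(f_k,w_k)$. It gives
$$\langle f_{k+1},y_{k+1}-x_{k+1}\rangle\ge\frac{rc_k^2}{32}\langle f_{k+1},w_k\rangle-O(\sqrt\epsilon),$$
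which is at least a positive constant when $\epsilon$ is small.

Now take Minty coordinates at $x_D$, with $M=\Theta(m_D)$ large enough for Lemma 4(a). The image of the segment from $0$ to $rf_D$ has dual length $O(m_D)$, and its endpoints are at least $rc_D^2/8$ apart. Lemma 3(b) yields
$$rc_D^2/8=O(\epsilon m_D)=O(\kappa^{D+1}).$$
The implied constant does not depend on $\kappa$, so this is a contradiction for small $\kappa$. ∎

*Proof of Theorem 3.* Let $a_1,a_2,a_3$ be distinct actions at $I$, and let $\hat\pi_j\in\Pi_I$ start with $a_j$. For $j=1,2$, put $w_j=\hat\pi_j-\hat\pi_3$. These vectors are dual to the two functionals $\Delta\mapsto\Delta[Ia_j]$. Choose the inner product so that $w_1$ and $w_2$ have equal length, are orthogonal to each other, and are orthogonal to the common kernel of the two functionals. Let $e_j=w_j/|w_j|$.

The maps $q\mapsto q[Ia_1]\,w_2$ and $q\mapsto q[Ia_2]\,w_1$ are differences of trigger displacements. Hence both $e_2e_1^\top$ and $e_1e_2^\top$ belong to $\mathcal L$.

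Suppose that the worst-case regret is at most $R=\epsilon T$, where $\epsilon$ is a small constant and $T\ge\epsilon^{-3/2}$. Take $x$ from Lemma 3(a) with $f=e_1$, and use Minty coordinates at $x$. Set $r=\rho/2$ and $\omega=\rho^2/32$.

We first choose the scale. By Lemma 4(a), $P_1(r,0)\ge\omega r$ for some $M=O(R)$ with $M\ge R$. For $M=\epsilon^{-1/2}$, Lemma 3(b) gives $P_1(r,0)=O(\sqrt\epsilon)<\omega r$. By continuity, some $M$ in between satisfies $P_1(r,0)=\omega r$. Fix this $M$.

Apply (4) on $S=[0,r]^2$, and apply it again with the two indices exchanged. We obtain
$$\oint_{\partial S}P_1\,d(z_2-P_2)-\oint_{\partial S}P_2\,d(z_1-P_1)=O(\sqrt\epsilon),\qquad\iint_SP_{12}^2=O(\sqrt\epsilon).\tag{5}$$
Let $\alpha(z_1)=P_1(z_1,0)$ and $\beta(z_2)=P_2(0,z_2)$. For every $z_2\in[0,r]$,
$$\int_0^r|P_1(z_1,z_2)-\alpha(z_1)|\,dz_1\le\iint_S|P_{12}|=O(\epsilon^{1/4}).$$
The integrand on the left is $2$-Lipschitz, so $|P_1-\alpha|=O(\epsilon^{1/8})$ uniformly on $S$. In the same way, $|P_2-\beta|=O(\epsilon^{1/8})$.

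All these functions have variation $O(1)$ along $\partial S$. By integration by parts, replacing $(P_1,P_2)$ with $(\alpha,\beta)$ changes the boundary integrals in (5) by $O(\epsilon^{1/8})$. Therefore
$$\alpha(r)\big(r-\beta(r)\big)+\beta(r)\big(r-\alpha(r)\big)=O(\epsilon^{1/8}).$$
But $\alpha(r)=\omega r\le r/2$ and $0\le\beta(r)\le r$, so the left side is at least $\omega r^2$. This is a contradiction for small $\epsilon$. ∎

### A.3 Proof for Section 5

*Proof of Theorem 4.* Regret never exceeds $T$. It therefore suffices to prove the upper bound for layerwise symmetric families, the lower bound $\Omega(T^{L/(L+1)})$, and the lower bound $\Omega(T)$ for all other families.

*Part 1: the upper bound.* Write $V_{k-1}=U_k\oplus V_k$. Give $U_k$ the inner product of $V_{k-1}/V_k$, and declare the spaces $U_k$ mutually orthogonal. In the block coordinates $x=(x_1,\dots,x_L)$, the $k$th block of any displacement has the form
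$$v_k(x)=S_kx_k+u_k(x_1,\dots,x_{k-1}),$$
with $S_k$ symmetric and $u_k$ affine. Use the regularizer $h(x)=\sum_k|x_k|^2/(2\eta_k)$, where $\eta_k=\gamma^{L+1-k}$ and $\gamma=T^{-1/(L+1)}$.

We first show that $\Delta=x^{t+1}-x^t$ satisfies $|\Delta_k|=O(\eta_k)$. Fix an orthonormal basis of each block. Consider the coordinate hyperplanes, together with the hyperplanes through $0$ parallel to the facets of $\mathcal X$. They divide $V$ into finitely many pointed polyhedral cones. The unit generators of the extreme rays of these cones form a finite set that does not depend on $T$.

Take the smallest closed cone of this arrangement that contains $\Delta$. For any coordinate $i$ with $\Delta[i]\ne0$, this cone has a generator $g$ with $g[i]\ne0$. If a facet constraint $\langle a,x\rangle\le b$ is tight at $x^{t+1}$, then $\langle a,\Delta\rangle\ge0$, and so $\langle a,g\rangle\ge0$. Thus $-g$ is a feasible direction at $x^{t+1}$, and optimality gives
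$$\sum_k\frac{\langle\Delta_k,g_k\rangle}{\eta_k}\le\langle\ell^t,g\rangle=O(1).$$
Every product $\Delta[j]\,g[j]$ is nonnegative, and $|g[i]|$ is bounded below by a constant. This proves $|\Delta_k|=O(\eta_k)$.

Let $F_k(x)=\frac12\langle x_k,S_kx_k\rangle+\langle u_k(x_1,\dots,x_{k-1}),x_k\rangle$. Then
$$\langle\Delta_k,v_k(x^{t+1})\rangle=F_k(x^{t+1})-F_k(x^t)+O\Big(|\Delta_k|^2+\sum_{j<k}|\Delta_j|\Big),$$
and the error term is $O(\gamma\eta_k)$. Optimality in the feasible direction $v(x^{t+1})$ now gives
$$\langle\ell^t,v(x^t)\rangle\le\sum_k\frac{F_k(x^{t+1})-F_k(x^t)}{\eta_k}+O(\gamma).$$
Summing over $t$ bounds the regret by $O(\gamma^{-L}+\gamma T)=O(T^{L/(L+1)})$.

*Part 2: low regret implies approximate symmetry.* Adopt the conventions of Appendix A.2, and let $h$ be quadratic with Hessian $G$. Let $g_1\ge\dots\ge g_n>0$ be the eigenvalues of $G$, with orthonormal eigenvectors $e_1,\dots,e_n$. The constants in Lemma 3 do not depend on the directions used.

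Lemma 3(a) with $f=e_1$ gives $g_1=O(\epsilon T)$, together with a reachable $x$ satisfying $|x|\le\rho$. Lemma 3(b) on the segment from $x$ to $x+\rho e_n$ gives $g_n=\Omega(1/\epsilon)$. Hence
$$g_1/g_n=O(\epsilon^2T).\tag{6}$$

Write $A=A_\phi$ in the eigenbasis. For $i<j$, apply Lemma 3(c) to the square at $x$ with sides $\rho e_i$ and $\rho e_j$. The integral is $\pm\rho^2(g_iA_{ij}-g_jA_{ji})$, and the dual length is $O(g_i)$. Since $1/g_i=O(\epsilon)$, we obtain
$$\big|A_{ij}-(g_j/g_i)A_{ji}\big|=O(\epsilon).\tag{7}$$
Replace $A_{ij}$ by $(g_j/g_i)A_{ji}$ for all $i<j$. The resulting matrix $A'_\phi$ is within $O(\epsilon)$ of $A_\phi$ and is self-adjoint for the inner product $\langle\cdot,G\,\cdot\rangle$.

*Part 3: the exponent.* Write $\mathbf A=(A_\phi)_\phi$ and $\mathbf A'=(A'_\phi)_\phi$. Fix $N_1,\dots,N_{L-1}\in\mathcal N$ with nonzero product, where the empty product is the identity. Write $N_k=p_k(\mathbf A)$ for a fixed noncommutative polynomial $p_k$, and put $N_k'=p_k(\mathbf A')$.

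Let $p_k^*$ be $p_k$ with every monomial reversed. The $G$-adjoint of $N'_k$ is $p_k^*(\mathbf A')$. Therefore
$$\|G^{1/2}N_k'G^{-1/2}\|_F^2=\operatorname{tr}\big(p_k(\mathbf A')\,p_k^*(\mathbf A')\big)=\operatorname{tr}\big(N_k\,p_k^*(\mathbf A)\big)+O(\epsilon)=O(\epsilon).$$
The last trace vanishes because $N_k\,p_k^*(\mathbf A)$ lies in $\mathcal N$ and is thus nilpotent.

For small $\epsilon$, the product of the $N_k'$ has norm bounded below by a constant. Conjugating by $G^{1/2}$ and using (6), we get
$$\Omega(1)\le\|N_1'\cdots N_{L-1}'\|^2\le\frac{g_1}{g_n}\,O(\epsilon^{L-1})=O(\epsilon^{L+1}T).$$
Hence $R=\epsilon T=\Omega(T^{L/(L+1)})$.

*Part 4: layerwise symmetry is necessary.* Suppose that the optimal regret is not $\Omega(T)$. Then (7) holds along a sequence of learners with $\epsilon\to0$. Pass to a subsequence along which the eigenbases converge, and so do all ratios $g_j/g_i$ with $i<j$. Divide the indices into consecutive blocks, cutting wherever $g_{i+1}/g_i\to0$.

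In the limiting basis, (7) gives $A_{ij}=0$ whenever $i$ lies in an earlier block than $j$. Within a block, it gives $\bar g_iA_{ij}=\bar g_jA_{ji}$, where $\bar g_i>0$ is the limit of $g_i$ divided by the largest eigenvalue of that block. So $V$ has an invariant chain on whose quotients all the $A_\phi$ are self-adjoint for suitable inner products.

Each of these quotients splits orthogonally into irreducible $\mathcal A$-modules. By the Jordan–Hölder theorem, every composition factor of $V$ therefore has an inner product that makes all the $A_\phi$ self-adjoint. Finally, $V_{k-1}/V_k$ is a module over the semisimple algebra $\mathcal A/\mathcal N$, so it is a direct sum of composition factors of $V$. The orthogonal sum of their inner products shows that $\Phi$ is layerwise symmetric. ∎
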